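\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\def\CC{\mathbb C}
\def\RR{\mathbb R}
\def\diag{\operatorname{diag}}
\def\spanl{\operatorname{span}}
\def\dist{\operatorname{dist}}
\def\eig{\lambda^{\uparrow}}
\def\cY{\mathcal Y}
\def\cS{\mathcal S}
\def\cP{\mathcal P}
\def\cR{\mathcal R}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Optimal bounds for individual Ritz values]
{Optimal multi-step bounds for individual Ritz values and eigenvector angles
in block preconditioned gradient-type eigensolvers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{preconditioned subspace eigensolvers, Ritz values, cluster robustness, sharp estimates}

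\begin{abstract}
A block preconditioned gradient (BPG) iteration of block size $s$ is expected to
approximate the $i$th eigenpair at a rate set by the gap between the $i$th and the
$(s+1)$th eigenvalue. Zhou and Neymeyr stated such an estimate for individual Ritz
values, using a quality parameter that must be measured along an auxiliary iteration.
We prove this rate with the classical quality parameter of the preconditioner, for
each Ritz value and for the angle between each eigenvector and the iterate. It
suffices that the $s$th initial Ritz value has passed the $(s+1)$th eigenvalue. The
constant is explicit, involves no gaps inside the cluster, and is the best possible
function of the initial Ritz value errors. The results cover variable
preconditioners and LOBPCG. Examples show that the earlier estimate can fail as
stated, and that for variable preconditioners a change of its quality parameter
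alone does not repair it.
\end{abstract}

\maketitle

\section{Introduction}

Preconditioned block iterations are standard tools for computing a few extreme
eigenpairs of large Hermitian matrix pairs. They are valued in particular for their
cluster robustness: close eigenvalues do not slow them down as long as the block
covers the cluster.

Consider the largest eigenvalues of
\begin{equation}\label{evp}
 Mv=\mu Av,\qquad M,A\in\CC^{n\times n}\ \text{Hermitian},\quad A\ \text{positive definite},
\end{equation}
with the ordering $\mu_1\ge\dots\ge\mu_n$. The block preconditioned gradient (BPG)
iteration with optimal step sizes is
\begin{equation}\label{bpg}
 V^{(\ell+1)}\quad\xleftarrow{\mathrm{RR}[M,A,s]}\quad
 \spanl\{V^{(\ell)},\,T_\ell(MV^{(\ell)}-AV^{(\ell)}\Theta^{(\ell)})\}.
\end{equation}
The Rayleigh-Ritz procedure $\mathrm{RR}[M,A,s]$ returns Ritz vectors for the $s$
largest Ritz values $\theta_1^{(\ell+1)}\ge\dots\ge\theta_s^{(\ell+1)}$, and
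$\Theta^{(\ell)}=\diag(\theta_1^{(\ell)},\dots,\theta_s^{(\ell)})$. The classical
condition on the preconditioners is
\begin{equation}\label{prec}
 \|I-T_\ell A\|_A\le\gamma<1 .
\end{equation}
Adding $V^{(\ell-1)}$ to the trial subspace gives LOBPCG \cite{K01}. The convergence
factor that one hopes to prove for $\theta_i^{(\ell)}$ is $q_i^2$, where
\begin{equation}\label{qi}
 q_i=\frac{\kappa_i+\gamma(2-\kappa_i)}{(2-\kappa_i)+\gamma\kappa_i},\qquad
 \kappa_i=\frac{\mu_{s+1}-\mu_n}{\mu_i-\mu_n}.
\end{equation}

\subsection{Known results}

Without preconditioning, cluster robust bounds for angles and Ritz values are
classical \cite{Par,K87}; angle-free versions are given in \cite{ZN19,ZKN}. Their
proofs select vectors orthogonal to the eigenvectors of $\mu_{i+1},\dots,\mu_s$.
A preconditioner destroys this orthogonality.

Bramble, Pasciak and Knyazev \cite{BPK} obtained a cluster robust factor for fixed
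step sizes, under an assumption on the initial angles that is restrictive when
neighboring eigenvalues are close. Ovtchinnikov \cite{O06} treated optimal step
sizes. His estimates concern sums of Ritz value errors and yield a factor of the
type \eqref{qi} asymptotically. Neymeyr \cite{N12} proved the sharp single-step
estimate for $s=1$, and Neymeyr and Zhou \cite{NZ14} extended it to blocks. The block
estimate has $\mu_{i+1}$ in place of $\mu_{s+1}$, so it gives \eqref{qi} only for
$i=s$. A variant of \eqref{bpg} with deflation is studied in \cite{ZBCN}.

The closest work is that of Zhou and Neymeyr \cite{ZN22}, which builds on
\cite{ZN19}. We refer throughout to its arXiv version of June 2022. For
$\theta_s^{(0)}>\mu_{s+1}$, its main result \cite[Theorem 4.1(b)]{ZN22} states that
\begin{equation}\label{old}
 \frac{\mu_i-\theta_i^{(L)}}{\theta_i^{(L)}-\mu_{s+1}}\le\widetilde q_i^{\,2L}\,\Delta_i,
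 \qquad \Delta_i=\frac{\mu_i-\theta_s^{(0)}}{\theta_s^{(0)}-\mu_{s+1}} .
\end{equation}
Here $\widetilde q_i$ is \eqref{qi} with $\gamma$ replaced by a parameter
$\widetilde\gamma$. This parameter is evaluated along an auxiliary iteration that
uses exact eigenvectors, and it is assumed to be less than $1$. An estimate in terms
of $\gamma$ for general $i$ is left open in \cite[Remark 4.6]{ZN22}. Moreover, the
proof of \eqref{old} uses that the Ritz values of \eqref{bpg} dominate those of the
auxiliary iteration. The Courant-Fischer principle gives this for one step from a
common subspace, but not for several steps.

\subsection{Aim and overview}

Assuming only \eqref{prec} and $\theta_s^{(0)}>\mu_{s+1}$, we prove for all $i\le s$
and all $L$ that
\begin{equation}\label{new}
 \max\left\{\frac{\mu_i-\theta_i^{(L)}}{\theta_i^{(L)}-\mu_{s+1}},\
 \tan^2\angle_A\big(v_i,\spanl\{V^{(L)}\}\big)\right\}
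 \le q_i^{2L}\left(\prod_{k=i}^s\frac{\mu_k-\mu_{s+1}}{\theta_k^{(0)}-\mu_{s+1}}-1\right),
\end{equation}
where $v_i$ is an eigenvector for $\mu_i$. No difference of two of the eigenvalues
$\mu_1,\dots,\mu_s$ occurs, so these may be arbitrarily close or multiple. The
constant tends to zero with the initial errors, whereas $\Delta_i$ does not if
$\mu_i>\mu_s$. To our knowledge, \eqref{new} is the first estimate for individual
Ritz values and eigenvectors that combines the factor \eqref{qi}, the classical
parameter $\gamma$ and an explicit constant of this kind.

Section 2 fixes the setting. Section 3 reduces one step to inequalities for
$s\times s$ matrices and derives a quantity that never increases. It contains a pole
that moves towards the target eigenvalue at the rate $q_i^2$. Section 4 gives the
main results. Section 5 shows that the constant in \eqref{new} is optimal, that its
$s-i+1$ factors are needed for variable preconditioners, and that \eqref{old} can
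fail. The proof of \eqref{new} uses only standard matrix analysis.

\section{Preliminaries}

\subsection{Considered iteration}

As in \cite{ZN22}, put $H=A^{-1/2}MA^{-1/2}$, $Y=A^{1/2}V$ and
$N_\ell=A^{1/2}T_\ell A^{1/2}$. Then \eqref{bpg} and \eqref{prec} become
\begin{equation}\label{bpg2}
 Y^{(\ell+1)}\ \xleftarrow{\mathrm{RR}[H,s]}\
 \spanl\{Y^{(\ell)},\,N_\ell(HY^{(\ell)}-Y^{(\ell)}\Theta^{(\ell)})\},
 \qquad \|I-N_\ell\|\le\gamma,
\end{equation}
with the Euclidean norm. Let $z_1,\dots,z_n$ be any orthonormal eigenvectors of $H$
for $\mu_1,\dots,\mu_n$. We use only the following property of \eqref{bpg2}.

\begin{definition}\label{step}
Let $Y$ be an orthonormal Ritz basis of an $s$-dimensional subspace $\cY$, and let
$R=HY-Y\Theta$. The passage $\cY\to\cY'$ is a \emph{$\gamma$-step} if $\cY'$ is
spanned by Ritz vectors for the $s$ largest Ritz values of $H$ in a subspace
$\cS\supseteq\cY$ such that
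\begin{equation}\label{dist}
 \dist(r,\cS)\le\gamma\|r\|\qquad\text{for all } r\in\spanl\{R\}.
\end{equation}
\end{definition}

A step of \eqref{bpg2} is a $\gamma$-step because $N_\ell r\in\cS$. So is a step with
any larger trial subspace, as in LOBPCG or block Davidson methods. Since
$\cS\supseteq\cY$, no Ritz value decreases in a $\gamma$-step.

\subsection{Convergence measure and notation}

Fix indices $1\le i\le s\le j<n$ with $\mu_j>\mu_{j+1}$. The main case is $j=s$.
With the target values $\nu_k=\mu_{j-s+k}$, define
\begin{equation}\label{rho}
 \rho_k^{(\ell)}=\frac{\nu_k-\theta_k^{(\ell)}}{\theta_k^{(\ell)}-\mu_{j+1}},\qquad
 \Phi_i=\prod_{k=i}^s\big(1+\rho_k^{(0)}\big)-1 .
\end{equation}
We extend \eqref{qi} to $j\ge s$ by
\begin{equation}\label{q}
 \kappa_i=\frac{\mu_{j+1}-\mu_n}{\nu_i-\mu_n},\qquad
 q_i=\frac{(1+\gamma)-(1-\gamma)(1-\kappa_i)}{(1+\gamma)+(1-\gamma)(1-\kappa_i)} .
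\end{equation}
These quantities and Definition \ref{step} are invariant under shifts of $H$.

The $k$th smallest eigenvalue of a Hermitian matrix is written $\eig_k(\cdot)$, and
$\preceq$ is the Loewner order. A scalar added to a matrix stands for a multiple of
the identity.

\section{Approach and auxiliary matrices}

In this section $H$ is shifted so that $\mu_{j+1}=0$. We consider one $\gamma$-step
$\cY\to\cY'$ with Ritz values $\theta_k$ and $\theta_k'$, and assume $\theta_s>0$.
Write
\[
 c=-\mu_n,\quad b=\nu_i,\quad q=q_i,\quad d_k=1/\nu_k,\quad
 t_k=1/\theta_k,\quad t_k'=1/\theta_k',\quad \Omega=\Theta^{-1}.
\]
Thus $c\ge0$, $1-\kappa_i=b/(b+c)$ and $t_k=\eig_k(\Omega)$.

\subsection{Reduction to matrices of order $s$}

We count eigenvalues through the inertia of Schur complements, as is done for
Lehmann's bounds \cite{Par}. Regard $R$ as a map into $\cY^\perp\cong\CC^{n-s}$. Then
\[
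 H=\begin{pmatrix}\Theta&R^*\\R&Z\end{pmatrix},\qquad
 \cS=\CC^s\oplus\cP\quad\text{with}\quad\cP\subseteq\CC^{n-s}.
\]
Define
\[
 S=R\Theta^{-1}R^*-Z,\qquad G=I+R\Theta^{-1}(\Theta+c)^{-1}R^*,\qquad
 B=R\Theta^{-1}(\Theta+c)^{-1/2}.
\]

\begin{lemma}\label{congr}
The matrix $S$ has at most $j-s$ negative eigenvalues, and $S\preceq cG$. For each
$x>0$ there is an invertible matrix $W$ with $W\cS=\cS$ and
\begin{equation}\label{K}
 W^*(H-x)W=K(x):=\begin{pmatrix}x^{-1}-\Omega&B^*\\ B&-\dfrac{xG+S}{x+c}\end{pmatrix}.
\end{equation}
\end{lemma}

\begin{proof}
The Schur complement of $\Theta\succ0$ in $H$ is $-S$, and $H$ has $j$ positive
eigenvalues. This proves the first claim. The matrix
$cG-S=Z+c-R(\Theta+c)^{-1}R^*$ is a Schur complement of $H+c\succeq0$, which proves
the second.

Let $g(t)=\sqrt{x/(t(t+c))}$ and $\eta=g(x)=(x+c)^{-1/2}$. Let
$f(t)=(g(t)-\eta)/(t-x)$, extended continuously to $t=x$, and put
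\[
 W=\begin{pmatrix}(x\Theta)^{-1/2}&f(\Theta)R^*\\0&\eta I\end{pmatrix}.
\]
Clearly $W\cS=\cS$. The upper blocks of $W^*(H-x)W$ are $x^{-1}-\Omega$ and
$(x\Theta)^{-1/2}g(\Theta)R^*=B^*$. The lower right block is
$Rh(\Theta)R^*+\eta^2(Z-x)$ with
\[
 h(t)=(t-x)f(t)^2+2\eta f(t)=\frac{g(t)^2-\eta^2}{t-x}
 =-\eta^2\Big(\frac1t+\frac{x}{t(t+c)}\Big).
\]
It therefore equals $-\eta^2(S+xG)$.
\end{proof}

Let $S_+$ arise from $S$ by setting the negative eigenvalues of $G^{-1/2}SG^{-1/2}$
to zero. Then $0\preceq S_+\preceq cG$, and $S_+-S$ is positive semidefinite of rank
at most $j-s$. For $x>0$ and a basis matrix $P$ of $\cP$, put
\[
 D(x)=\frac{xG+S_+}{x+c},\qquad F(x)=B^*D(x)^{-1}B,\qquad
 F_\cP(x)=B^*P\big(P^*D(x)P\big)^{-1}P^*B,
\]
with $F_\cP=0$ if $\cP=\{0\}$. The matrix $D(x)=G-(cG-S_+)/(x+c)$ is nondecreasing
in $x$, and $D(x)/x=(G+S_+/x)/(x+c)$ is nonincreasing. Hence
\begin{equation}\label{mono}
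 F_\cP(x)\succeq F_\cP(b)\quad\text{and}\quad xF(x)\preceq bF(b)\qquad\text{for } 0<x\le b.
\end{equation}

The preconditioner enters only through the next lemma. Its last part is the
Bauer-Householder extension of the Kantorovich inequality \cite{BH}. We derive it by
representing a preconditioner through a reflection, a device familiar from the
geometric theory in \cite{KN03}.

\begin{lemma}\label{kant}
It holds that $F_\cP(b)\succeq(1-q^2)F(b)$.
\end{lemma}

\begin{proof}
Let $D=D(b)$, $\cR=\spanl\{R\}$, $v\in\CC^s$ and $f=Bv\in\cR$. We may assume $f\ne0$.
We have $v^*F(b)v=\|D^{-1}f\|_D^2$, and $v^*(F(b)-F_\cP(b))v$ is the squared distance
from $D^{-1}f$ to $\cP$ in the norm $\|\cdot\|_D$. So we must show that this distance
is at most $q\|D^{-1}f\|_D$.

Let $\Pi$ be the orthogonal projector onto $\cP$ and $\Pi_\cR$ its compression to
$\cR$. Since $\cR\perp\cY$, condition \eqref{dist} gives $\Pi_\cR\succeq1-\gamma^2$.
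The matrix $G\succeq I$ leaves $\cR$ invariant and is the identity on $\cR^\perp$.
Put $u=G^{-1}f\in\cR$ and $p=\Pi\,\Pi_\cR^{-1}u\in\cP$. Then $p=u+h$ with
$h\perp\cR$, and $\|p\|^2=u^*\Pi_\cR^{-1}u\le\|u\|^2/(1-\gamma^2)$. With
$\hat f=G^{-1/2}f\in\cR$ we get
\[
 G^{1/2}p=\hat f+h,\qquad
 \|h\|^2\le\frac{\gamma^2}{1-\gamma^2}\|u\|^2\le\frac{\gamma^2}{1-\gamma^2}\|\hat f\|^2 .
\]
Thus the orthogonal projection $\hat p$ of $\hat f$ onto $\spanl\{G^{1/2}p\}$
satisfies $\|e\|\le\gamma\|\hat f\|$ for $e=\hat f-\hat p$. As $\hat f^*e$ is real,
a Householder reflection multiplied by $\|e\|/\|\hat f\|$ maps $\hat f$ to $e$. Hence
$\hat p=\hat N\hat f$ for a Hermitian $\hat N$ with $\|I-\hat N\|\le\gamma$.

The spectrum of $\hat D=G^{-1/2}DG^{-1/2}$ lies in $[1-\kappa_i,1]$. So the spectrum
of $\hat D^{1/2}\hat N\hat D^{1/2}$ lies in $[(1-\gamma)(1-\kappa_i),\,1+\gamma]$.
Let $1/\omega$ be the midpoint of this interval. By \eqref{q},
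$\|I-\omega\hat D^{1/2}\hat N\hat D^{1/2}\|\le q$. Applying this matrix to
$\hat D^{-1/2}\hat f$ gives
\[
 \|D^{-1}f-\omega G^{-1/2}\hat p\|_D\le q\|D^{-1}f\|_D ,
\]
and $G^{-1/2}\hat p\in\cP$.
\end{proof}

A single matrix now links the new Ritz values with all the target values.

\begin{lemma}\label{E}
If $\theta_i'\le\nu_i$, then $E=F(b)\succeq0$ satisfies, for $k=i,\dots,s$,
\begin{equation}\label{Eineq}
 t_k'\le\eig_k\big(\Omega-(1-q^2)E\big),\qquad
 \eig_k\Big(\Omega-\frac{d_k}{d_i}E\Big)\le d_k .
\end{equation}
\end{lemma}

\begin{proof}
Let $K_+(x)$ be the matrix \eqref{K} with $S_+$ in place of $S$. Its lower right
block is $-D(x)\prec0$. The difference $K(x)-K_+(x)$ is positive semidefinite of rank
at most $j-s$.

Take $x=\theta_k'\in(0,b]$. The compression of $H-x$ to $\cS$ has at most $k-1$
positive eigenvalues. By Lemma \ref{congr} this also holds for the compression of
$K(x)$, hence for that of $K_+(x)$, and hence for the Schur complement
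$x^{-1}-\Omega+F_\cP(x)$ of the latter. So $t_k'\le\eig_k(\Omega-F_\cP(x))$. The first
inequality follows from \eqref{mono} and Lemma \ref{kant}.

Take $x=\nu_k\in(0,b]$. Then $H-x$, and so $K(x)$, has at least $j-s+k$ nonnegative
eigenvalues. Therefore $K_+(x)$ has at least $k$, and so has its Schur complement
$x^{-1}-\Omega+F(x)$. This means $\eig_k(\Omega-F(\nu_k))\le d_k$. Finally,
$F(\nu_k)\preceq(d_k/d_i)E$ by \eqref{mono}.
\end{proof}

\subsection{Analysis via a moving pole}

For $0\le\xi<d_i$ define
\[
 \Psi(\cY,\xi)=\prod_{k=i}^s\frac{t_k-\xi}{d_k-\xi}.
\]
This function becomes more sensitive to the error $t_i-d_i$ as $\xi$ approaches
$d_i$. One step allows $\xi$ to advance by a fixed fraction of the remaining distance.

\begin{theorem}\label{pole}
Let $q>0$, $\theta_i'\le\nu_i$ and $0\le\xi<d_i$. Define $\xi'$ by
$d_i-\xi'=q^2(d_i-\xi)$. Then $\Psi(\cY',\xi')\le\Psi(\cY,\xi)$.
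\end{theorem}

\begin{proof}
Let $\Omega'=\Omega-(1-q^2)E$. A hat denotes compression to the span of eigenvectors
of $\Omega'$ for $\eig_i(\Omega'),\dots,\eig_s(\Omega')$. We number the eigenvalues
of compressed matrices from $i$ to $s$. By Cauchy interlacing,
$\eig_k(\widehat C)\le\eig_k(C)$ for every Hermitian $C$, with equality for
$C=\Omega'$. By Lemma \ref{E},
\[
 \widehat\Omega\succeq\widehat\Omega'\succeq t_i'\ge d_i>\xi'>\xi .
\]
So $X=\widehat\Omega-\xi$ and $X'=\widehat\Omega'-\xi'$ are positive definite, and
\begin{equation}\label{dets}
 \det X\le\prod_{k=i}^s(t_k-\xi),\qquad \det X'\ge\prod_{k=i}^s(t_k'-\xi').
\end{equation}

Put $\eta_k=(d_k-\xi')/(d_k-\xi)\in(0,1)$. Then
\[
 \xi'-\eta_k\xi=(1-\eta_k)d_k,\qquad 1-\eta_k=(1-q^2)\frac{d_i-\xi}{d_k-\xi}.
\]
Consequently
\[
 X'-\eta_kX=(1-\eta_k)\Big(\widehat\Omega-\frac{d_k-\xi}{d_i-\xi}\widehat E-d_k\Big)
 \preceq(1-\eta_k)\Big(\widehat\Omega-\frac{d_k}{d_i}\widehat E-d_k\Big),
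\]
where we used $\xi\ge0$, $d_k\ge d_i$ and $\widehat E\succeq0$. By \eqref{Eineq} and
interlacing, the last matrix has at least $k-i+1$ nonpositive eigenvalues. Hence
$\eig_k(X^{-1/2}X'X^{-1/2})\le\eta_k$ for $k=i,\dots,s$. Multiplying these
inequalities gives $\det X'\le\eta_i\cdots\eta_s\det X$. With \eqref{dets} this is
the claim.
\end{proof}

The same function controls the eigenvector errors.

\begin{lemma}\label{angle}
If $j=s$, $\theta_s>0$ and $0\le\xi<d_i$, then
\[
 \sum_{k=i}^s\frac{d_k}{d_k-\xi}\tan^2\angle(z_k,\cY)\le\Psi(\cY,\xi)-1 .
\]
\end{lemma}

\begin{proof}
Since $\theta_s>0=\mu_{s+1}$, the subspace $\cY$ meets $\spanl\{z_{s+1},\dots,z_n\}$
trivially. In eigenvector coordinates it therefore has a basis
$U=\binom{I}{X}$, and $\tan\angle(z_k,\cY)\le\|Xe_k\|$. Let
$\Lambda=\diag(\mu_1,\dots,\mu_s)$. The $t_k$ are the eigenvalues of the pair
$(U^*U,\,U^*HU)$, and $0\prec U^*HU\preceq\Lambda$. Hence
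\[
 t_k\ge\eig_k(\Lambda^{-1}+C),\qquad C=\Lambda^{-1/2}X^*X\Lambda^{-1/2}\succeq0 .
\]
The principal submatrix of $\Lambda^{-1}+C-\xi$ with indices $i,\dots,s$ is positive
definite. By interlacing, its determinant is at most $\prod_{k\ge i}(t_k-\xi)$. Since
$\det(I+Q)\ge1+\operatorname{tr}Q$ for $Q\succeq0$, the determinant is at least
\[
 \prod_{k\ge i}(d_k-\xi)\cdot\Big(1+\sum_{k\ge i}\frac{C_{kk}}{d_k-\xi}\Big).
\]
It remains to insert $C_{kk}=d_k\|Xe_k\|^2$.
\end{proof}

\section{Main results}

We state the estimates first for $H$ and then for the matrix pair.

\begin{theorem}\label{main}
Let $\cY^{(0)},\dots,\cY^{(L)}$ be generated by $\gamma$-steps with $\gamma\in[0,1)$,
and let $1\le i\le s<n$. With the notation \eqref{rho} and \eqref{q}, the following
statements hold.
\begin{itemize}
\item[(a)] If $\theta_s^{(0)}>\mu_{s+1}$, then, with $j=s$,
\begin{equation}\label{maina}
 \rho_i^{(L)}\le q_i^{2L}\Phi_i,\qquad
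 \tan^2\angle\big(z_i,\cY^{(L)}\big)\le q_i^{2L}\Phi_i .
\end{equation}
\item[(b)] If in addition $q_i>0$, then more precisely
\begin{equation}\label{mainb}
 \prod_{k=i}^s\Big(1+\frac{\rho_k^{(L)}}{w_k}\Big)\le1+\Phi_i,\qquad
 \sum_{k=i}^s\frac{\tan^2\angle(z_k,\cY^{(L)})}{w_k}\le\Phi_i ,
\end{equation}
with the weights $w_k=1-(1-q_i^{2L})(\nu_k-\mu_{j+1})/(\nu_i-\mu_{j+1})$.
\item[(c)] Let $\theta_s^{(0)}\in(\mu_{j+1},\mu_j]$ for some $j\ge s$. Then either
$\theta_k^{(L)}>\mu_{j-s+k}$ for some $k\in\{i,\dots,s\}$, or the Ritz value estimates
in \textup{(a)} and \textup{(b)} hold with this $j$.
\end{itemize}
\end{theorem}

\begin{proof}
Shift $H$ so that $\mu_{j+1}=0$. We may assume $\theta_k^{(L)}\le\nu_k$ for
$k=i,\dots,s$. This is automatic for $j=s$, and in (c) it is the negation of the
first alternative. Since Ritz values do not decrease, $\theta_s^{(\ell)}>0$ and
$\theta_i^{(\ell)}\le\nu_i$ for all $\ell\le L$.

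Let $q_i>0$ and $\xi_\ell=(1-q_i^{2\ell})d_i$. Applying Theorem \ref{pole} in each
step gives
\[
 \Psi(\cY^{(L)},\xi_L)\le\Psi(\cY^{(0)},0)=1+\Phi_i .
\]
We have $d_k-\xi_L=w_kd_k$ and $1/\theta_k^{(L)}-d_k=\rho_k^{(L)}d_k$. So the left-hand
side is the product in \eqref{mainb}. For $j=s$, Lemma \ref{angle} gives the second
inequality in \eqref{mainb}. All $\rho_k^{(L)}$ with $k\ge i$ are nonnegative and
$w_i=q_i^{2L}$, so keeping only $k=i$ gives \eqref{maina}.

If $q_i=0$, then $\gamma=0$. A $0$-step is a $\gamma$-step for every $\gamma>0$, and
\eqref{maina} follows in the limit $\gamma\to0$.
\end{proof}

\begin{remark}\label{compare}
For $i=s$ we have $\Phi_s=\rho_s^{(0)}$, so the Ritz value bound reduces to the known
sharp estimates from \cite{N12,NZ14}. For $i<s=j$, the constants of \eqref{old} and
\eqref{maina} are related by
\[
 1+\Phi_i=(1+\Delta_i)\prod_{k=i}^{s-1}\frac{\mu_{k+1}-\mu_{s+1}}{\theta_k^{(0)}-\mu_{s+1}} .
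\]
If $\theta_k^{(0)}\ge\mu_{k+1}$ for $i\le k<s$, then $\Phi_i\le\Delta_i$, and
\eqref{old} holds with $\gamma$ in place of $\widetilde\gamma$. In general $\Phi_i$
can exceed $\Delta_i$, but always
\begin{equation}\label{power}
 \Phi_i\le(1+\Delta_i)^{s-i+1}-1 .
\end{equation}
Example II shows that this exponent cannot be lowered in the estimate.
\end{remark}

\begin{remark}
The counterpart of (c) in \cite{ZN22} assumes that certain intersections of subspaces
keep their generic dimensions in every step. No such assumption is needed here.
Instead, (c) applies until one of the Ritz values $\theta_i,\dots,\theta_s$ passes its
target. Also, a $\gamma$-step for $\cY$ is a $\gamma$-step for the span of its first
$p$ Ritz vectors. Thus $s$ may be replaced in Theorem \ref{main} by any $p$ with
$i\le p\le s$, which helps when the last Ritz values are still poor.
\end{remark}

Reversing the substitution of Section 2.1 turns Euclidean angles into $A$-angles and
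gives the following form of Theorem \ref{main}(a).

\begin{theorem}\label{pair}
Apply \eqref{bpg}, or any variant with larger trial subspaces such as LOBPCG, to
\eqref{evp}. If \eqref{prec} holds and $\theta_s^{(0)}>\mu_{s+1}$, then \eqref{new}
holds for all $i\le s$ and $L\ge0$.
\end{theorem}

Scaling $T_\ell$ does not change the trial subspace. For Hermitian positive definite
$T_\ell$ such that the spectrum of $T_\ell A$ lies in $[\alpha,\beta]$, one may
therefore take $\gamma=(\beta-\alpha)/(\beta+\alpha)$. If $M$ is positive definite,
put $\lambda_k=1/\mu_k$ and $\vartheta_k=1/\theta_k$. The Ritz value estimate for the
smallest eigenvalues of $(A,M)$ then reads
\[
 \frac{\vartheta_i^{(L)}-\lambda_i}{\lambda_{s+1}-\vartheta_i^{(L)}}
 \le q_i^{2L}\,\frac{\lambda_i}{\lambda_{s+1}}
 \left(\prod_{k=i}^s\frac{\vartheta_k^{(0)}(\lambda_{s+1}-\lambda_k)}
 {\lambda_k(\lambda_{s+1}-\vartheta_k^{(0)})}-1\right),\qquad
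 \kappa_i=\frac{\lambda_i(\lambda_n-\lambda_{s+1})}{\lambda_{s+1}(\lambda_n-\lambda_i)} .
\]

\section{Examples and sharpness}

The three examples are analytic. They concern the iteration \eqref{bpg2} with real
matrices and $j=s$.

\medskip
\textbf{Example I.} Neither estimate in \eqref{maina} admits a smaller function of
the initial errors in place of $\Phi_i$, even if the preconditioner is fixed. The
construction uses the zigzag of steepest descent described by Akaike \cite{Aka}.

\begin{proposition}\label{sharp}
Let $\gamma\in[0,1)$, $1\le i\le s$, $\rho_i,\dots,\rho_s>0$ and $\varepsilon>0$.
There are a matrix $H$, a fixed symmetric $N$ with $\|I-N\|=\gamma$, an initial
subspace with $\theta_s^{(0)}>\mu_{s+1}$ and $\rho_k^{(0)}=\rho_k$ for $k\ge i$, and
an index $L$, such that both left-hand sides in \eqref{maina} are at least
$(1-\varepsilon)q_i^{2L}\Phi_i$.
\end{proposition}

\begin{proof}
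Let $n=s+2$ and let $H$ be diagonal with
\[
 \mu_1=\dots=\mu_i=1,\quad \mu_{k+1}=\frac{\mu_k}{1+\rho_k}\ \ (i\le k<s),\quad
 \mu_{s+1}=0,\quad \mu_{s+2}=-c .
\]
Let $N=\diag(1-\gamma,\dots,1-\gamma,1+\gamma)$ and $\sigma=(1+\gamma)/(1-\gamma)$.
Let $\cY^{(0)}$ be spanned by the $z_k$ with $k\le s$, $k\ne i$, and by a unit vector
$y\in\spanl\{z_i,z_{s+1},z_{s+2}\}$ with Rayleigh quotient
$\vartheta_0=\mu_s/(1+\rho_s)=1/(1+\Phi_i)$. Then $\rho_k^{(0)}=\rho_k$. The iteration
keeps these $z_k$ and acts on $y$ as the single-vector iteration for $\diag(1,0,-c)$.

Write $y=(y_1,y_2,y_3)$, with Rayleigh quotient $\vartheta$ and residual
$r=(r_+,r_-)$, where
\[
 r_+=\big((1-\vartheta)y_1,\,-\vartheta y_2\big),\qquad r_-=-(c+\vartheta)y_3 .
\]
Put $\beta=\sqrt\sigma\,|r_-|/\|r_+\|$. Let $c\to\infty$, with $\beta\in[\frac12,2]$
and $\vartheta$ in a compact subset of $(0,1)$. Then $y_3=O(1/c)$,
$y_1^2=\vartheta+O(1/c)$ and $\|r_+\|^2=\vartheta(1-\vartheta)+O(1/c)$. The search
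direction $p=(r_+,\sigma r_-)$ satisfies
\[
 p^Ty=O(1/c),\qquad p^Tr=(1+\beta^2)\|r_+\|^2,\qquad
 p^THp=-c\sigma\beta^2\|r_+\|^2+O(1).
\]
The Ritz problem in $\spanl\{y,p\}$ therefore yields the new vector $y+\omega p$ with
$\omega=O(1/c)$, and
\[
 \vartheta'-\vartheta
 =\frac{\big(p^Tr-(\vartheta'-\vartheta)p^Ty\big)^2}{p^T(\vartheta'-H)p}
 =\frac{(\beta+\beta^{-1})^2}{c\sigma}\,\vartheta(1-\vartheta)+O(c^{-2}).
\]
In particular $r_+'=r_++O(1/c)$. The new residual is orthogonal to $p$, so
$\beta\beta'=\cos\angle(r_+,r_+')=1+O(c^{-2})$.

For large $c$ we can choose the initial $y$ with $\beta=1$, by varying $y_3$ in
$[0,1/c]$ at fixed $\vartheta_0$. Fix $\tau>0$ and let $L=\lfloor\tau c\sigma/4\rfloor$.
By induction over these $L$ steps, $\beta=1+O(1/c)$, and
$\log((1-\vartheta)/\vartheta)$ decreases by $4/(c\sigma)+O(c^{-2})$ in each step.
Hence, as $c\to\infty$, both $(1-\vartheta_L)/\vartheta_L$ and
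$\tan^2\angle(z_i,\cY^{(L)})=(1-y_1^2)/y_1^2$ tend to $e^{-\tau}\Phi_i$. Moreover
\[
 q_i=\frac{\sigma(c+1)-1}{\sigma(c+1)+1},\qquad\text{so}\qquad q_i^{2L}\to e^{-\tau}.
\]
If $\tau$ is large enough, then $\vartheta_L>\mu_{i+1}$ for all large $c$, so that
$\theta_i^{(L)}=\vartheta_L$.
\end{proof}

\medskip
\textbf{Example II.} In Example I we have $\Phi_i=\Delta_i$. The next result shows
that $\Delta_i$ is not a valid constant in general, and that the exponent in
\eqref{power} is needed. The preconditioners let the $s$ Ritz vectors benefit from
the large eigenvalue $\mu_1$ one after another.

\begin{proposition}\label{expo}
Let $s\ge2$ and $0<\alpha<s$. There are a matrix $H$, a number $\gamma<1$ and a
sequence of runs of \eqref{bpg2}, with symmetric step-dependent $N_\ell$ and
$\theta_s^{(0)}>\mu_{s+1}$, along which $\Delta_1\to\infty$ and
$\rho_1^{(L)}/(q_1^{2L}\Delta_1^{\alpha})\to\infty$.
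\end{proposition}

\begin{proof}
Let $\Lambda=\diag(1,\delta,\dots,\delta)\in\RR^{s\times s}$, $J=\diag(\Lambda,-cI_s)$
and $H=\diag(J,0_s)$. Choose $\delta\in(0,1)$ small and $c>1$ large, so that
\begin{equation}\label{choice}
 \alpha\,\frac{1+(s-1)\delta}{c}<\frac{s}{c+1}.
\end{equation}
Let $\gamma=\sigma/(\sigma+2)$ with a large parameter $\sigma$.

\emph{Step 1: transitions.} For $X\in\RR^{s\times s}$ with $\|X\|<1$ put
\[
 U_X=\begin{pmatrix}\Lambda^{-1/2}\\c^{-1/2}X\end{pmatrix},\qquad
 Q_X=\begin{pmatrix}\Lambda^{-1/2}X^T\\c^{-1/2}I\end{pmatrix}.
\]
The spans of $U_X$ and $Q_X$ are $J$-orthogonal complements of each other. The matrix
$J$ is positive definite on the first and negative definite on the second. A
\emph{transition} is a pair $X\to X'$ of such matrices with $X'-X$ invertible. We
associate with it
\[
 C=(I-X'^TX')^{-1}(I-X'^TX),\qquad P=U_{X'}C-U_X .
\]
Then $U_{X'}^TJP=0$ and $Q_{X'}^TJU_X=X'-X=-Q_{X'}^TJP$. Hence
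$\spanl\{P\}=\spanl\{Q_{X'}\}$, and the largest angle $\varphi$ between $\spanl\{P\}$
and $\spanl\{JU_X\}$ is less than $\pi/2$. We use two kinds of transitions.

The \emph{zigzag} transitions are $X_*\to-X_*$ and $-X_*\to X_*$, where
$X_*=(\Lambda/(\sigma c))^{1/2}$. For them $\sin\varphi=(\sigma-1)/(\sigma+1)<\gamma$
and
\[
 C=\diag(g_1,g_2,\dots,g_2),\qquad
 g_1=\frac{\sigma c+1}{\sigma c-1},\quad g_2=\frac{\sigma c+\delta}{\sigma c-\delta}.
\]

For $2\le k\le s$, the $k$th \emph{exchange} consists of the six transitions
\[
 X_*\to aI\to X_a\to X_b\to0\to aI\to X_*,\qquad a=2^{-1/4}.
\]
In the plane of the coordinates $1$ and $k$, the matrices $X_a$ and $X_b$ are $a$
times the rotations by $\pi/4$ and $\pi/2$. On the other coordinates they equal $-a$
and $a$, respectively. Since $1-a^2e^{-\mathrm i\pi/4}=(1+\mathrm i)/2$, the second
and third matrix $C$ each act in this plane as a multiple of the rotation by $\pi/4$,
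and diagonally elsewhere. The other four matrices $C$ are diagonal. The product of
all six is thus an invertible diagonal matrix times the transposition of $1$ and $k$.
As $\sigma\to\infty$ we have $X_*\to0$ and $\gamma\to1$, while the six angles stay
away from $\pi/2$. So $\sin\varphi<\gamma$ for large $\sigma$.

Put $\Gamma=g_1g_2^{s-1}$. As $\sigma\to\infty$,
\[
 \sigma\log(q_1^s\Gamma^\alpha)\to-\frac{2s}{c+1}+2\alpha\,\frac{1+(s-1)\delta}{c}.
\]
By \eqref{choice} we can fix $\sigma$ so that also $q_1^s\Gamma^\alpha<1$.

\emph{Step 2: the chain.} Starting from $X_0=X_*$, perform $s$ phases of $2m$ zigzag
transitions each, with the $k$th exchange just before the $k$th phase for $k\ge2$.
This gives $X_0,\dots,X_L$ with $L=2ms+6(s-1)$ and matrices $C_\ell$, $P_\ell$. Each
coordinate vector spends exactly one phase in position $1$. Hence all singular values
of $C_{L-1}\cdots C_0$ are $\asymp\Gamma^{2m}$. Here and below, implied constants are
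independent of $m$. Since $g_1>g_2>1$ and there are only $s-1$ exchanges, the sum
$\sum_\ell\|(C_{L-1}\cdots C_\ell)^{-1}\|^2$ is bounded independently of $m$.

\emph{Step 3: the iterates.} Let $B_L=\varepsilon I$, and define backwards
\begin{equation}\label{back}
 W_{\ell+1}=U_{X_{\ell+1}}B_{\ell+1},\qquad
 B_\ell^{-1}=B_{\ell+1}^{-1}C_\ell+W_{\ell+1}^TP_\ell ,
\end{equation}
and finally $W_0=U_{X_0}B_0$. This means
$B_\ell=C_\ell^{-1}B_{\ell+1}\big(I+O(\|B_{\ell+1}\|^2)\big)$. By backward induction
and Step 2, for small $\varepsilon$ independent of $m$ the recursion is well defined
and
\begin{equation}\label{size}
 B_\ell=\varepsilon\,(C_{L-1}\cdots C_\ell)^{-1}\big(I+O(\varepsilon^2)\big).
\end{equation}
In particular $W_\ell=O(\varepsilon)$ uniformly. Let
$\cY^{(\ell)}=\spanl\big\{\binom{W_\ell}{I}\big\}$. The matrix $H$ is positive definite
on this subspace.

We check that these subspaces form a run of \eqref{bpg2}. Drop the index $\ell$ and
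use primes for $\ell+1$. By \eqref{back}, $CB=B'(I-W'^TPB)$. Since
$W=(U_{X'}C-P)B$, it follows that $W'-W=(I+W'W'^T)PB$. Therefore
\[
 \cS:=\cY+\spanl\left\{\begin{pmatrix}(I+W'W'^T)P\\0\end{pmatrix}\right\}
 =\cY'+\spanl\left\{\begin{pmatrix}P\\-W'^TP\end{pmatrix}\right\}.
\]
The last summand is orthogonal and $H$-orthogonal to $\cY'$, and $H$ is negative
definite on it. So the Rayleigh-Ritz procedure in $\cS$ returns $\cY'$.

The residual space $\cR$ of $\cY$ is the projection of
$\spanl\big\{\binom{JU_X}{0}\big\}$ onto $\cY^\perp$. Let $\mathcal Q$ be the second
summand in the definition of $\cS$. The largest angle between $\cR$ and $\mathcal Q$
is $\varphi+O(\varepsilon)$. Only finitely many different transitions occur, so its
sine is at most $\gamma$ for a fixed small $\varepsilon$. The planes spanned by pairs
of principal vectors of $\cR$ and $\mathcal Q$ are mutually orthogonal. In each of
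them we use the reflection construction from Lemma \ref{kant}, and elsewhere the
identity. This gives a symmetric $N_\ell$ with $\|I-N_\ell\|\le\gamma$ and
$N_\ell\cR=\mathcal Q$, as required.

\emph{Step 4: the errors.} By \eqref{size} and Step 2, all initial Ritz values are
$\asymp\Gamma^{-4m}$, so $\Delta_1\asymp\Gamma^{4m}$. Also
$\theta_1^{(L)}\le\varepsilon^2\le\frac12$, so $\rho_1^{(L)}\ge1$. On the other hand,
$q_1^{2L}\Delta_1^\alpha\asymp(q_1^s\Gamma^\alpha)^{4m}\to0$ as $m\to\infty$.
\end{proof}

\medskip
\textbf{Example III.} We finally show that \eqref{old} can fail with the parameter
$\widetilde\gamma$ of \cite{ZN22} and a fixed preconditioner.

For $s=2$ and $i=1$, that parameter is defined as follows. Given an auxiliary iterate
with basis $Y$, let $R$ be the projection of $HY$ onto $\spanl\{Y\}^\perp$, and let
$U=HY-(I-N)R$. For $k=1,2$, let $y_k$ and $u_k$ span the intersections of
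$\spanl\{Y\}$ and $\spanl\{U\}$ with $z_{3-k}^\perp$. The next auxiliary iterate is
spanned by the leading Ritz vectors of $\spanl\{y_1,u_1\}$ and $\spanl\{y_2,u_2\}$.
The auxiliary iteration starts from $\cY^{(0)}$, and $\widetilde\gamma<1$ is any
upper bound, for $\ell<L$, of
\begin{equation}\label{gt}
 \dist(Hy_1,\spanl\{u_1\})\,/\,\dist(Hy_1,\spanl\{y_1\}).
\end{equation}

Take $L=2$, $H=\diag(2+\varepsilon^2,2,1,1,1,1)$ and $N=\diag(I_2,\hat N)$ with
\[
 \hat N=\diag\left(\begin{pmatrix}1&g\\g&1\end{pmatrix},
 \begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}\right),\qquad 0<g<\tfrac12 .
\]
Here $\kappa_1=0$, so $\widetilde q_1=\widetilde\gamma$. We write iterates as spans of
$Y=\binom{I}{\varepsilon X}$ with $X=[x_1,x_2]\in\RR^{4\times2}$, and start from
$X_0=[e_1,\,e_2+e_3]$. We first let $\varepsilon\to0$ and then $g\to0$. Let $\Pi[C]$
denote the orthogonal projector onto $\spanl\{C\}$. Direct expansion gives
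\[
 R=-\varepsilon\binom0X+O(\varepsilon^2),\qquad
 \mu_1-\theta_k=\varepsilon^2\eig_k\big(\diag(0,1)+X^TX\big)+O(\varepsilon^4).
\]
In particular $\Delta_1=3\varepsilon^2+O(\varepsilon^4)$. Since $H-I$ is positive
semidefinite with range $\spanl\{z_1,z_2\}$, the Ritz vectors retained below span the
projection of this range onto the respective trial subspace.

In the auxiliary iteration, $y_k$ and $u_k$ are the $k$th columns of $Y$ and $U$, and
$u_k-\mu_ky_k=-\varepsilon\binom{0}{\hat Nx_k}+O(\varepsilon^2)$. In the limit, $x_k$
is therefore replaced by $(I-\Pi[\hat Nx_k])x_k$, and \eqref{gt} is at most
$\|(I-\hat N)x_1\|/\|x_1\|$. The vector $x_1$ remains a nonzero element of
$\spanl\{e_1,e_2\}$, where this quotient equals $g$. So $\widetilde\gamma=2g$ is
admissible for small $\varepsilon$, and \eqref{old} would give
\begin{equation}\label{false}
 \lim_{\varepsilon\to0}\varepsilon^{-2}\rho_1^{(2)}\le48g^4 .
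\end{equation}

In the limit, the iteration \eqref{bpg2} itself maps a matrix $X$ of rank two to
$(I-\Pi[\hat NX])X$. Put $\Pi_0=\Pi[\hat NX_0]$. The matrix $[X_0,\hat NX_0]$ is
invertible, so $X_1=(I-\Pi_0)X_0$ spans $\spanl\{\hat NX_0\}^\perp$. Then $\hat NX_1$
spans $\spanl\{X_0\}^\perp$, and $X_2=\Pi[X_0]X_1$. The first column of $X_1$ is
$-g(I-\Pi_0)e_2$, because $\hat Ne_1=e_1+ge_2$. As $g\to0$, the projector $\Pi_0$ tends
to $\Pi[e_1,\,e_2+e_3+e_4/2]$, so $(e_2+e_3)^T(I-\Pi_0)e_2\to1/9$. The columns of $X_2$
thus satisfy
\[
 \frac{g^2}{162}\,(1+o(1))\le\|x_1\|^2\le1,\qquad \|x_2\|^2\le2 .
\]
For a unit vector $v\in\RR^2$ we have $\|x_1\|\,|v_1|\le\|X_2v\|+\sqrt2\,|v_2|$, and
hence $\|x_1\|^2\le4(\|X_2v\|^2+v_2^2)$. It follows that
\[
 \lim_{\varepsilon\to0}\varepsilon^{-2}\rho_1^{(2)}
 =\eig_1\big(\diag(0,1)+X_2^TX_2\big)\ge\frac{g^2}{648}\,(1+o(1)).
\]
For small $g$ this exceeds the bound \eqref{false} by an arbitrarily large factor.

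\section*{Conclusion}

Once the $s$th Ritz value has passed $\mu_{s+1}$, each Ritz value error and each
eigenvector angle of BPG obeys an explicit bound with the cluster robust factor
\eqref{qi} and the classical parameter $\gamma$. The constant is optimal as a
function of the initial Ritz value errors. The argument uses only quantities attached
to the actual iterates, so it also applies to variable preconditioners and larger
trial subspaces. It does not capture the additional acceleration that LOBPCG shows in
practice. It also remains open whether the constant $\Delta_i$, combined with
$\gamma$, is always valid when the preconditioner is kept fixed; Example II uses
step-dependent preconditioners.

\end{document}
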